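\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ru}{R^*_{\rm unc}}
\newcommand{\Rl}{R^*_{\rm lin}}
\newcommand{\Rc}{R_{\rm coded}}
\allowdisplaybreaks

\begin{document}

\title{Benefits of Coded Placement Can Persist for Arbitrarily Large Libraries with Five or More Heterogeneous Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether coded placement remains useful in a centralized shared-link caching system when the files far outnumber the users. The previously known gains vanish in this regime. We give a five-user system with unequal cache sizes in which coding within each file outperforms every uncoded placement, under arbitrary delivery, by a margin independent of the number of files. The cache sizes can be arbitrarily close to equal. More generally, for every $K\ge5$ there are cache sizes for which the gain is at least $cK$ files for all library sizes $N\ge K$, where $c>0$ is a small absolute constant. For linear placement, five users are necessary: with at most four users and $N\ge4$, one additional file of memory per user lets uncoded placement match every linear placement.
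\end{abstract}

\section{Introduction}
In coded caching \cite{MAN}, a server fills the caches of $K$ users from a library of $N$ files during a \textit{placement phase}, and answers their requests with multicast signals during a \textit{delivery phase}. The placement is \textit{uncoded} if the caches hold plain pieces of the files. For equal cache sizes, the least delivery load under this restriction is known \cite{WTP,YMA1}. A basic question is what the restriction costs.

With equal cache sizes, references \cite{CFL,TC,GV} reduce the load by \textit{coded placement} when $N\le K$. On the other hand, reference \cite{YMA2} shows that uncoded placement becomes optimal as $N\to\infty$ for up to five users with equal caches. With unequal cache sizes, Ibrahim, Zewail and Yener \cite{IZY1} found the best uncoded placement for three users, and for small or large total memory. Coded placement improves on it even when $N>K$. This was shown for two users in \cite{Cao}, and for three or more users in \cite{IZY2}, where users with large caches decode their cache contents from signals addressed to others. These schemes code across files, and for fixed $K$ their gain is $O(1/N)$. Accordingly, reference \cite{IZY2} observes that the gain of its schemes is negligible for large libraries.

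In this work, we show that coded placement itself has no such limitation. We construct schemes that code only within files, so that their load does not depend on $N$, and we prove that no uncoded placement attains this load. Five users suffice, and the gain can grow linearly with the number of users. We also prove that linear placement has no such lasting gain with fewer than five users.

Coding within files is known to help when the placement is decentralized \cite{WU} or some users may be offline \cite{MT,T26}. Here, the placement is centralized and every user is active. To our knowledge, this is the first separation between coded and uncoded placement in this model that survives as $N\to\infty$.

\textit{Notation:} We write $[b]=\{1,\dots,b\}$, with $[0]=\emptyset$, and $\oplus$ for XOR. The indicator function is $\mathbf 1[\cdot]$. Sets of users in subscripts are written without braces.

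\section{System Model}
A server holds $N\ge K$ independent files $W_1,\dots,W_N$. Each consists of $F$ independent uniform symbols from a field $\mathbb F_q$ of characteristic two. User $k$ stores a function $Z_k$ of the library, of at most $m_kNF$ symbols, where $0\le m_1\le\dots\le m_K\le1$. Given the demands $\bm d\in[N]^K$, the server broadcasts a signal $X_{\bm d}$ of at most $RF$ symbols, and user $k$ estimates $W_{d_k}$ from $(X_{\bm d},Z_k)$. The load $R$ is achievable if, for every $\epsilon>0$ and large enough $F$, some scheme has error probability at most $\epsilon$ for all $\bm d$ and $k$. Rounding of subfile sizes is negligible and is ignored.

\begin{definition}
A placement is \emph{uncoded} if each $Z_k$ is a subset of the $NF$ library symbols, and \emph{linear} if each $Z_k$ is a linear function of these symbols. The infimum of the achievable loads is denoted by $\Ru(\bm m,N)$ and $\Rl(\bm m,N)$, respectively. The \emph{gain} of linear placement is
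\[
G(\bm m,N)=\Ru(\bm m,N)-\Rl(\bm m,N).
\]
\end{definition}
In both cases the delivery may be nonlinear, and the files may be treated differently. A linear placement may code across files. We let $m_k^+=\min\{1,m_k+1/N\}$, which is the normalized size of cache $k$ after adding one file of memory.

\section{Results}
The first theorem gives the separation for five users.

\begin{theorem}\label{t1}
Let $K=5$, $N\ge5$, $0<\theta\le1$, and
\[
\bm m=\tfrac25[1,1,1,1,1]+\tfrac{3\theta}{50}[0,1,1,3,3].
\]
The load $\Rc=1-4\theta/25$ is achievable with a linear placement that codes only within files, whereas
\begin{equation}\label{e:gap}
\Ru(\bm m,N)\ge \Rc+\frac{\theta}{550}.
\end{equation}
Moreover, $\Rl(\bm m,N)\ge\Rc-5/(2N)$, so the scheme is optimal among linear placements as $N\to\infty$.
\end{theorem}
\begin{proof}
See Section~\ref{s:t1}.
\end{proof}

The second theorem shows that the lasting gain can be of the same order as the load without caches.

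\begin{theorem}\label{t2}
There is an absolute constant $c>0$ such that, for every $K\ge5$, some $\bm m\in[0,1]^K$ satisfies
\[
G(\bm m,N)\ge cK\quad\text{for all }N\ge K.
\]
As $K\to\infty$, the right-hand side can be replaced by $K/11286-O(1)$.
\end{theorem}
\begin{proof}
See Section~\ref{s:t2}.
\end{proof}

The third theorem limits what linear placement can do in smaller systems.

\begin{theorem}\label{t3}
For $K\le4$, $N\ge4$ and every $\bm m$,
\[
\Ru(\bm m^+,N)\le\Rl(\bm m,N)
\]
and $G(\bm m,N)\le10/N$.
\end{theorem}
\begin{proof}
See Section~\ref{s:t3}.
\end{proof}

\begin{remark}
Since $G\le K$, the quantity
$\sup_{\bm m}\liminf_{N\to\infty}G(\bm m,N)$
is zero for $K\le4$, and is positive and of order $K$ for $K\ge5$. Our constants are small: at $\theta=1$, \eqref{e:gap} guarantees about $0.2\%$ of the load. We do not claim that they are the best possible.
\end{remark}

\begin{remark}
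For five users with equal caches, no placement has a gain as $N\to\infty$ \cite[Theorem 3]{YMA2}. The gain in Theorem~\ref{t1} is therefore due to heterogeneity, and it appears at first order in $\theta$.
\end{remark}

\section{A Lower Bound on the Delivery Load}
All our converses follow from one lemma. It extends the acyclic bound used in \cite{WTP,YMA1,IZY1} by combining several copies of the broadcast signal through submodularity. Arguments of this kind appear in index coding \cite{BKL,LS} and in \cite[Theorem 4]{YMA2}. Common bases of subspaces were studied in connection with linear caching in \cite{FT}.

\begin{definition}
A \emph{rule} consists of an integer $r\ge1$, an ordering of the users, and a set $J_k\subseteq[r]$ for each user $k$. Number the users in this order and put $\varphi_k(b)=|J_k\cap[b]|$. For $S\subseteq[K]$, define the \emph{levels}
\[
b_0=r,\qquad b_k=b_{k-1}-\mathbf 1[k\in S]\,\varphi_k(b_{k-1}),
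\]
and the \emph{cost} $\gamma(S)=\sum_{k\notin S}\varphi_k(b_{k-1})$.
\end{definition}

\begin{lemma}\label{l1}
Suppose that $\lambda_1,\dots,\lambda_K\ge0$ and
\begin{equation}\label{e:dual}
\gamma(S)+\sum_{k\in S}\lambda_k\ge\lambda_0\quad\text{for all }S\subseteq[K].
\end{equation}
\begin{itemize}
\item[(a)] If $(r,\gamma)$ is a nonnegative linear combination of pairs arising from rules, then
$r\Ru\ge\lambda_0-\sum_k\lambda_km_k$.
\item[(b)] If $(r,\gamma)$ arises from a single rule, then
$r\Rl\ge\lambda_0-\sum_k\lambda_km_k^+$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a rule and a scheme with linear placement. Let $\mathcal L$ be the $NF$-dimensional space of linear forms in the library symbols. Let $L_d$ and $U_k$ be the subspaces corresponding to $W_d$ and $Z_k$. For a demand vector $\bm d$, put $V_k=U_k+L_{d_k}$.

For a subspace $E\subseteq\mathcal L$, let $E(W)$ denote the values of its forms, and put $h(E)=H(X_{\bm d}\,|\,E(W))$ in $q$-ary units. Then $0\le h\le RF$. Since $h(E)=H(X_{\bm d},E(W))-\dim E$, submodularity of entropy gives
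\begin{equation}\label{e:sub}
h(E+E')+h(E\cap E')\le h(E)+h(E').
\end{equation}
Further, $h(E)\ge h(E+U_k)$, and $h(E+U_k)-h(E+V_k)$ is the mutual information of $X_{\bm d}$ and $W_{d_k}$ given $(E+U_k)(W)$. By Fano's inequality,
\begin{align}
h(E)-h(E+V_k)\ge{}&\dim(E+V_k)-\dim(E+U_k)\nonumber\\
&-\epsilon F-1.\label{e:dec}
\end{align}

We maintain a chain $E_1\subseteq\dots\subseteq E_r$, initially all zero, through rounds $k=1,\dots,K$. In round $k$, choose a basis of $\mathcal L$ such that $V_k$ and every $E_j$ are spanned by basis vectors. Such a basis exists. Put $E_0=0$ and $E_{r+1}=\mathcal L$, and extend a basis of $E_{j-1}$ to one of $E_j$, using vectors from $E_j\cap V_k$ for as long as possible.

The \emph{level} of a basis vector is the number of the $r$ subspaces that do not contain it. A vector of level $b$ lies outside $E_j$ exactly when $j\le b$. Round $k$ has two steps.
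\begin{itemize}
\item Replace $E_j$ by $E_j+V_k$ for each $j\in J_k$. A basis vector in $V_k$ moves from level $b$ to level $b-\varphi_k(b)$. Other levels are unchanged.
\item While two of the subspaces are incomparable, replace them by their sum and intersection. This preserves all levels and, by \eqref{e:sub}, does not increase $\sum_jh(E_j)$. It strictly increases $\sum_j(\dim E_j)^2$, so it ends with a chain, which we index in increasing order.
\end{itemize}
Using the chain at the start of round $k$, define
\[
D_k=\sum_{j\in J_k}\big(\dim(E_j+V_k)-\dim(E_j+U_k)\big).
\]
The sum $\sum_jh(E_j)$ starts at no more than $rRF$ and stays nonnegative. Hence \eqref{e:dec} yields
\begin{equation}\label{e:sum}
rRF\ge\sum_{k=1}^KD_k-rK(\epsilon F+1).
\end{equation}

(a) For an uncoded placement, use the library symbols as the basis in every round. Let $a_S$ be the fraction of the library stored by exactly the users in $S$. Choose $\bm d$ uniformly among the vectors with distinct entries. A symbol of $W_{d_k}$ stored by $S$ enters round $k$ at level $b_{k-1}$, and contributes $\mathbf 1[k\notin S]\varphi_k(b_{k-1})$ to $D_k$. Averaging \eqref{e:sum} gives
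\[
rR\ge\sum_Sa_S\gamma(S)-rK(\epsilon+1/F).
\]
The distribution $(a_S)$ does not depend on the rule, so this inequality also holds for combinations of rules. Now apply \eqref{e:dual} and $\sum_{S\ni k}a_S\le m_k$, and let $\epsilon\to0$, $F\to\infty$.

(b) The chain entering round $k$ does not depend on $d_k,\dots,d_K$, so we can choose the demands one at a time. For every subspace $E$, the images of $L_1,\dots,L_N$ span $\mathcal L/E$, and therefore
\[
\sum_{d=1}^N\big(\dim(E+L_d)-\dim E\big)\ge NF-\dim E.
\]
Apply this to $E_j+U_k$ for $j\in J_k$. Some choice of $d_k$ then gives
\begin{align}
D_k&\ge\frac1N\sum_{j\in J_k}\big(NF-\dim(E_j+V_k)\big)\nonumber\\
&=\frac1N\sum_{\omega\notin V_k}\varphi_k(\text{level of }\omega),\label{e:Dk}
\end{align}
where $\omega$ runs over the basis of round $k$.

Build a random set $S$ as follows. Given $b_{k-1}=b$, include $k$ with probability equal to the fraction of the level-$b$ basis vectors of round $k$ that lie in $V_k$. The distribution of levels in a basis is determined by the dimensions of the chain, so it is unaffected by the change of basis between rounds. By induction, $b_{k-1}$ is distributed as the level of a uniform basis vector at the start of round $k$. Hence $\Pr(k\in S)=\dim V_k/(NF)\le m_k^+$, and \eqref{e:Dk} gives $\sum_kD_k\ge F\,\mathbb E\gamma(S)$. The claim follows from \eqref{e:sum} and \eqref{e:dual}.
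\end{proof}

The separation comes from the difference between the two parts. For an uncoded placement, one distribution of $S$ must serve all orderings of the users. For a linear placement, the distribution may change with the ordering.

We use two computations of the cost.

\textit{Triangular rules.} Take $r=\binom{t+1}2$, and let $J_k=\{1,3,6,\dots,r\}$ for $k\le s$ and $J_k=\emptyset$ for $k>s$. At level $\binom{\tau+1}2$ we have $\varphi_k=\tau$, and a member of $S$ lowers the level to $\binom\tau2$. Thus $k\in[s]\setminus S$ contributes at least $t-|S\cap[k-1]|$. For $S\subseteq[s]$, summing this quantity over $[s]$ and removing the terms of the members of $S$ gives
\begin{align}
\gamma(S)+\sum_{k\in S}(s-k+1)&\ge ts-\sum_{i=0}^{|S|-1}(t-1-i)\nonumber\\
&\ge ts-\tbinom t2.\label{e:tri}
\end{align}
Users beyond $s$ do not affect $\gamma$. By Lemma~\ref{l1}(b),
\begin{equation}\label{e:lin}
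\tbinom{t+1}2\Rl\ge ts-\tbinom t2-\sum_{k=1}^s(s-k+1)m_k^+.
\end{equation}

\textit{Classes of users.} Suppose that a class of $n$ users shares one set $J$ and occupies consecutive positions, in uniformly random order. Put $\psi(b)=b-|J\cap[b]|$, and let $\psi^i$ be its $i$th iterate. If the class is entered at level $b$ and has $i$ members in $S$, it is left at level $\psi^i(b)$. The number of these members that precede a given nonmember is uniform on $\{0,\dots,i\}$. The mean contribution of the class to $\gamma(S)$ is therefore
\begin{equation}\label{e:class}
\frac{n-i}{i+1}\big(b-\psi^{i+1}(b)\big).
\end{equation}

\section{Proof of Theorem \ref{t1}}\label{s:t1}
We describe the scheme for $\theta=1$, that is, for $\bm m=[20,23,23,29,29]/50$. At $\theta=0$ the scheme of \cite{MAN} has load $1$, and memory sharing covers $0<\theta<1$.

\subsection{Placement Phase}
Each file consists of $50$ packets. Omitting the file index, we group them into
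\begin{itemize}
\item $W_{12},W_{13},W_{14},W_{15},W_{23}$, with $5$ packets each;
\item $W_{245}$ with $12$ packets, and $W_{345}$ with $11$ packets;
\item two single packets $e$ and $f$.
\end{itemize}
For every file, user $k$ stores the subfiles $W_S$ with $k\in S$, together with the following packets:
\[
\begin{array}{c|cccc}
\text{user}&2&3&4&5\\\hline
\text{packets}&e&e,\ f&e\oplus f&f
\end{array}
\]
The users thus store $20,23,23,29,29$ packets per file.

\subsection{Delivery Phase}
Split $W_{245}$ into halves $Y_{24},Y_{25}$. Split $W_{345}\cup f$ into halves $Y_{34},Y_{35}$, with $f$ in $Y_{35}$. For $v=4,5$, the server sends the six packets
\[
X_{23v}=(W_{d_v,23}\cup e_{d_v})\oplus Y_{d_2,3v}\oplus Y_{d_3,2v}.
\]
Next, we define for each pair of users a block of five packets that both users can compute.
\begin{itemize}
\item $\widetilde W_{1j}=W_{1j}$ for $j\ge2$, and $\widetilde W_{23}=W_{23}$.
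\item $\widetilde W_{24}$ and $\widetilde W_{25}$ are disjoint parts of $W_{245}$.
\item $\widetilde W_{34}$ consists of $e\oplus f$ and four packets of $W_{345}$.
\item $\widetilde W_{35}$ consists of $f$ and four other packets of $W_{345}$.
\item $\widetilde W_{45}$ consists of the two remaining packets of $W_{245}$ and the three remaining packets of $W_{345}$.
\end{itemize}
For $2\le i<j\le5$, the server sends
\[
X_{1ij}=\widetilde W_{d_1,ij}\oplus\widetilde W_{d_i,1j}\oplus\widetilde W_{d_j,1i}.
\]
The load is $(2\cdot6+6\cdot5)/50=21/25$.

\subsection{Achievability}
Each user in $T$ knows the two terms of $X_T$ intended for the others. User $1$ obtains the six blocks $\widetilde W_{d_1,ij}$. They contain all its missing packets except $e_{d_1}$, which it computes from $f_{d_1}$ and $e_{d_1}\oplus f_{d_1}$. Every other user obtains its missing subfiles $W_{1j}$ from the signals $X_{1ij}$.

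From $X_{234}$ and $X_{235}$, user $2$ obtains $W_{345}$ and $f$, user $3$ obtains $W_{245}$, and users $4$ and $5$ obtain $W_{23}$ and $e$, each for its own file. Finally, user $4$ recovers $f_{d_4}$ from its cached sum.

\subsection{Converse}
Consider the classes $A=\{1\}$, $P=\{2,3\}$ and $Q=\{4,5\}$. We add two rules, each averaged over the orderings within the classes:
\begin{itemize}
\item $r=10$, order $A,P,Q$, and $J_A=[7]$, $J_P=[6]$, $J_Q=[10]$;
\item $r=1$, order $Q,A,P$, and $J_Q=J_A=[1]$, $J_P=\emptyset$.
\end{itemize}
Let $S$ have $i,j,l$ members in $A,P,Q$. By \eqref{e:class}, the values of $\gamma(S)+13.5i+7j+2.5l$ are
\[
\begin{array}{c|ccc}
(i,j)&l=0&l=1&l=2\\\hline
(0,0)&42&27&24\\
(0,1)&30&24&24\\
(0,2)&24&24&26\\
(1,0)&27.5&24&24.5\\
(1,1)&24&25&27\\
(1,2)&29.5&30.5&32.5
\end{array}
\]
For example, at $(i,j,l)=(0,1,1)$ the first rule costs $7+5+2$, the second costs $0.5$, and the linear term is $9.5$. Lemma~\ref{l1}(a) gives
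\begin{align*}
11\Ru&\ge24-13.5m_1-7(m_2+m_3)-2.5(m_4+m_5)\\
&=11-87\theta/50.
\end{align*}
Since $11\Rc=11-88\theta/50$, this proves \eqref{e:gap}. Lastly, \eqref{e:lin} with $s=5$ and $t=3$ gives $6\Rl\ge6-48\theta/50-15/N$, which is the remaining claim.

\section{Proof of Theorem \ref{t2}}\label{s:t2}
We first take $K=3n$ with $n\ge2$, and divide the users into classes $A,P,Q$ of size $n$. A user in $Q$ now needs its coded packets to cancel interference, as well as to recover its own file. It decodes them from signals addressed to other users. This idea comes from \cite{IZY2}, where it is applied to codes across files. Put
\[
\eta=\frac{n+1}{6(2n-1)}\le\frac16,\quad
\kappa=\frac\eta{2n},\quad\sigma=(1-\eta)(n-1).
\]
Sizes below are in a common unit. The letters $x,u$ denote distinct users in $P$, and $v,w$ denote distinct users in $Q$.

\subsection{Placement Phase}
Each file is split into the following parts:
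\begin{itemize}
\item $W_S$ of size $\sigma$, for each pair $S$ that meets $A$ or lies in $P$;
\item $W_{xvw}$ of size $2-2(n-1)\kappa$, for each $x$ and $\{v,w\}$;
\item $W_S$ of size $2$, for each triple $S\subseteq Q$;
\item $e_{xuvw}$ and $f_{xuvw}$ of size $\kappa$ each, for each ordered tuple $(x,u,v,w)$.
\end{itemize}
The part $W_S$ is stored by the users in $S$. The part $e_{xuvw}$ is stored by $x$ and $u$, and $f_{xuvw}$ is stored by $x$ and $w$. User $v$ stores $e_{xuvw}\oplus f_{xuvw}$.

Let $\overline W_{xu}$ consist of $W_{xu}$ and all parts $e_{xuvw},e_{uxvw}$. It has size $n-1$. Let $\overline W_{xvw}$ consist of $W_{xvw}$ and all parts $f_{xuvw},f_{xuwv}$. It has size $2$. For triples $S\subseteq Q$, put $\overline W_S=W_S$. These groups partition the portion of the file that no user in $A$ stores. Their total size is
\[
(n-1)\tbinom n2+2n\tbinom n2+2\tbinom n3=\sigma\tbinom{2n}2.
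\]
The file size is therefore $\Phi=\sigma\binom{3n}2$, and the normalized cache sizes are
\begin{align*}
m_A&=\sigma(3n-1)/\Phi,\\
m_P&=\big(\sigma n+(n-1)(2n-1)\big)/\Phi,\\
m_Q&=\big(\sigma n+(n-1)(3n-2)\big)/\Phi.
\end{align*}

\subsection{Delivery Phase}
The server sends three kinds of signals.

\textit{1)} It sends $\bigoplus_{k\in T}\overline W_{d_k,T\setminus\{k\}}$ for each triple $T\subseteq P$, and for each four-element set $T\subseteq P\cup Q$ with at most one member in $P$.

\textit{2)} Let $Y_{xw}$ consist of all parts $f_{xuvw}$ with the given $x,w$, together with one half of each $W_{xvw}$. The other half belongs to $Y_{xv}$. Then $Y_{xw}$ has size $n-1$ and is stored uncoded by $x$ and $w$. For fixed $x$, the blocks $Y_{xw}$ partition the union of the groups $\overline W_{xvw}$. For each $\{x,u\}$ and $w$, the server sends
\begin{equation}\label{e:X}
\overline W_{d_w,xu}\oplus Y_{d_u,xw}\oplus Y_{d_x,uw}.
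\end{equation}
The symbols in \eqref{e:X} are aligned as follows. For each $v\ne w$, the parts $e$ in $\overline W_{xu}$ with third index $v$ are added to symbols of $W_{xvw}$ in the second term and of $W_{uvw}$ in the third. There is room for this, since these parts have total size $2(n-1)\kappa\le1-(n-1)\kappa$.

\textit{3)} For every pair of users, define a block of size $\sigma$ that both can compute.
\begin{itemize}
\item If the pair $S$ meets $A$ or lies in $P$, then $\widetilde W_S=W_S$.
\item $\widetilde W_{xv}$ consists of all $e_{xuvw}\oplus f_{xuvw}$ and all $f_{xuwv}$ with the given $x,v$, and of a piece of size $1-\eta-2(n-1)\kappa$ from each $W_{xvw}$. The pieces of $W_{xvw}$ used in $\widetilde W_{xv}$ and $\widetilde W_{xw}$ are disjoint.
\item $\widetilde W_{vw}$ consists of the remainder of each $W_{xvw}$, of size $2\eta+2(n-1)\kappa$, and of one third of each $W_S$ with $\{v,w\}\subset S\subseteq Q$. Different pairs use different thirds. The total is $(3n-1)\eta+2(n-2)/3=\sigma$.
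\end{itemize}
The server sends $\bigoplus_{k\in T}\widetilde W_{d_k,T\setminus\{k\}}$ for each triple $T$ that meets $A$.

The load satisfies
\begin{align*}
\Phi\Rc={}&(n-1)\Big[\tbinom n3+n\tbinom n2\Big]+2\Big[n\tbinom n3+\tbinom n4\Big]\\
&+\sigma\Big[\tbinom{3n}3-\tbinom{2n}3\Big].
\end{align*}
Since $\sigma=11n/12+O(1)$ and $\Phi=33n^3/8+O(n^2)$, we obtain
\begin{align}
\Rc&=287n/297+O(1),\label{e:Rn}\\
n[m_A,m_P,m_Q]&=[66,70,94]/99+O(1/n).\label{e:mn}
\end{align}

\subsection{Achievability}
The blocks $\widetilde W_S$ together determine the file, so the signals of the third kind serve the users in $A$. They also give every other user its missing parts $W_S$ with $S\cap A\ne\emptyset$. It remains to deliver the groups $\overline W_S$ to $P\cup Q$.

A user $x\in P$ stores uncoded all groups whose index contains $x$. Signals of the first kind give it the missing groups indexed by pairs in $P$ and by triples in $Q$. The signals \eqref{e:X} give it every $Y_{d_x,uw}$, and hence the remaining groups.

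A user $v\in Q$ proceeds in three steps.
\begin{itemize}
\item From the signals \eqref{e:X} addressed to it, it obtains every $\overline W_{d_v,xu}$. These include all parts $e$ of its own file.
\item In the signals \eqref{e:X} addressed to $w\ne v$, it cancels the symbols of $W_{xvw}$ and $W_{uvw}$, which it stores. By the alignment, it obtains all parts $e$ of file $d_w$ with third index $v$.
\item It can now solve its cached sums for $f$ in every file requested within $Q$. For these files it knows all groups whose index contains $v$. It also stores the groups $W_S$ with $v\in S\subseteq Q$ of every file. Hence it decodes the signals of the first kind with $v\in T$, which supply its remaining groups.
\end{itemize}

\subsection{Converse}
We again add two rules, averaged within the classes:
\begin{itemize}
\item $r=222$, order $A,P,Q$, and $J_A=[148]$, $J_P=[70]\cup\{75,\dots,145\}$, $J_Q=[222]$;
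\item $r=6$, order $Q,A,P$, and $J_Q=J_A=J_P=[6]$.
\end{itemize}
In the first rule, $\psi_A$ maps $222\mapsto74\mapsto0$, while $\psi_P$ maps $222\mapsto81\mapsto4\mapsto0$ and $74\mapsto4$.

Let $S$ have $i,j,l$ members in $A,P,Q$. Put $b'=\psi_A^i(222)$ and $b=\psi_P^j(b')$. Replacing $n-i$ by $n$ in \eqref{e:class} increases it by at most $r$. With three classes in each rule, the total increase is at most $684$. Therefore
\begin{align}
&\frac{\gamma(S)+684}n+153i+74j+14l\nonumber\\
&\qquad\ge\alpha+\frac{b+6}{l+1}+14l+\beta\,\mathbf 1[l=0],\label{e:cert}
\end{align}
where
\begin{align*}
\alpha&=\frac{222-\psi_A(b')}{i+1}+\frac{b'-\psi_P(b)}{j+1}+153i+74j,\\
\beta&=\frac6{i+1}+\frac{6\cdot\mathbf 1[i=0]}{j+1}.
\end{align*}
The right-hand side of \eqref{e:cert} is convex in $l$. Its minima are as follows:
\[
\begin{array}{c|ccc|cc}
(i,j)&\alpha&b&\beta&\text{best }l&\text{minimum}\\\hline
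(0,0)&289&222&12&3&388\\
(0,1)&331&81&9&2&388\\
(0,2)&370&4&8&0&388\\
(1,0)&334&74&3&1&388\\
(1,1)&375&4&3&0&388\\
(2,0)&380&0&2&0&388
\end{array}
\]
For all other pairs, $\alpha$ is at least $425$, $412$, $454$ or $459$, according as $i=0$, $i=1$, $i=2$ or $i\ge3$. Lemma~\ref{l1}(a) and \eqref{e:mn} now give, for every $N\ge3n$,
\begin{align*}
228\Ru&\ge388n-684\\
&\quad-n^2(153m_A+74m_P+14m_Q)\\
&=21818n/99-O(1).
\end{align*}
By \eqref{e:Rn}, $228\Rc=21812n/99+O(1)$. Hence $G\ge n/3762-O(1)$, uniformly in $N$.

Adding users with $m_k=1$ changes neither optimal load. For general $K$, taking $n=\lfloor K/3\rfloor$ thus gives a gain of at least $K/11286-O(1)$. In the same way, Theorem~\ref{t1} gives a gain of at least $1/550$ for every $K\ge5$. Together, these two bounds provide the constant $c$.

\section{Proof of Theorem \ref{t3}}\label{s:t3}
By adding users with $m_k=1$, we may assume that $K=4$. Put $\Lambda_s=\sum_{k=1}^s(s-k+1)m_k$ and
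\begin{align*}
\Psi(\bm m)=\max\Big\{&1-\Lambda_1,\ 2-\Lambda_2,\ 3-\Lambda_3,\ 4-\Lambda_4,\\
&\frac{5-\Lambda_3}3,\ \frac{7-\Lambda_4}3,\ \frac{9-\Lambda_4}6,\\
&\frac{8-\Lambda_4-4m_1}3,\ \frac{11-\Lambda_4-4m_1}6\Big\}.
\end{align*}
We show that $\Rl(\bm m,N)\ge\Psi(\bm m^+)$ and $\Ru(\bm m,N)\le\Psi(\bm m)$ for all $\bm m$. The theorem follows, since $\Psi(\bm m)-\Psi(\bm m^+)\le10/N$.

\subsection{Converse}
The first seven terms are instances of \eqref{e:lin}. For the last two, take the triangular rule with $s=4$ and $t\in\{2,3\}$, but change $J_1$ to $[2t-1]$. Let $(\lambda_1,\dots,\lambda_4)=(8,3,2,1)$, and apply \eqref{e:tri} to users $2,3,4$.

If $1\notin S$, the left-hand side of \eqref{e:dual} is at least $2t-1+3t-\binom t2$. If $1\in S$, the level drops to $\binom{t-1}2$, and it is at least $8+3(t-2)$. Both values are $8$ for $t=2$ and $11$ for $t=3$. Lemma~\ref{l1}(b) completes the converse.

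\subsection{Achievability}
Describe a scheme by $(\Phi,\rho;\mu_1,\dots,\mu_4)$, where $\Phi$ is the file size, $\rho=R\Phi$, and $\mu_k=(1-m_k)\Phi$. By memory sharing, the tuples achievable with uncoded placement form a convex cone. Put $L=4\mu_1+3\mu_2+2\mu_3+\mu_4$ and
\begin{align*}
s_1&=\Phi-\mu_1,\\
s_2&=\Phi+\rho-2\mu_1-\mu_2,\\
s_3&=3\Phi+\rho-3\mu_1-2\mu_2-\mu_3,\\
s_4&=6\Phi+\rho-L,\\
s_5&=3\Phi+3\rho-L,\\
s_6&=6\Phi+3\rho-L-4\mu_1.
\end{align*}
The \emph{mirror} of a tuple is obtained by exchanging $\Phi$ and $\rho$. Let $s_i'$ be $s_i$ evaluated at the mirror, so that $s_2'=s_2$ and $s_5'=s_5$. The region $R\ge\Psi(\bm m)$ corresponds to the pointed cone
\[
\mu_1\ge\dots\ge\mu_4\ge0,\qquad s_i,s_i'\ge0\quad(i\in[6]).
\]
It suffices to achieve each extreme ray with $\Phi\le\rho$, and its mirror. On such a ray, $s_i'\ge s_i$.

We use the three-user result \cite[Theorem 4]{IZY1}: for $K=3$ and $N\ge3$,
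\[
\Ru=\max\{1-\Lambda_1,\,2-\Lambda_2,\,3-\Lambda_3,\,(5-\Lambda_3)/3\}.
\]
Equivalently, an ordered three-user tuple is achievable when $s_1,s_1',s_2,s_3,s_3'\ge0$. This condition is invariant under mirroring.

\subsubsection{Rays with $\mu_4=0$}
User $4$ stores the library. The three-user result achieves both the ray and its mirror.

\subsubsection{Rays with $s_1=0$}
The inequalities $\mu_1\ge\mu_2$ and $s_2,s_3,s_4,s_6\ge0$ say precisely that $(\Phi,\rho-\Phi;\mu_2,\mu_3,\mu_4)$ satisfies the three-user condition. We achieve the ray by also sending $W_{d_1}$ in full.

For the mirror, the file size is $\rho$. User $1$ stores a part of size $\rho-\Phi$ of every file, and the other users store the rest. On the part stored by user $1$, they run the three-user scheme $(\rho-\Phi,\Phi;\mu_2,\mu_3,\mu_4)$. The server sends the XOR of its signal, which user $1$ can compute, and the missing part of $W_{d_1}$, which the others know.

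\subsubsection{Rays with $\mu_4>0$ and $s_1>0$}
Direct expansion gives
\begin{align*}
s_3+s_3'&=s_2+s_5+\mu_4,\\
s_4+s_4'&=2s_5+\Phi+\rho,\\
s_6+s_6'&=6s_2+s_5+3\mu_2-2\mu_3-\mu_4,\\
s_4&=s_3+s_6-3s_2+\mu_1-\mu_2+\mu_3,\\
s_5&=3s_2+2(\mu_1-\mu_3)-\mu_4.
\end{align*}
Hence $s_1',s_3',s_4'>0$, and $s_6'=0$ is possible only if $s_2=0$ and $\mu_2=\mu_4$. If $s_2=0$, then $s_4>0$ and $\mu_1>\mu_3$. If in addition $\mu_2=\mu_4$, then $3s_3=2s_6+\mu_1>0$.

It follows that, in each case below, every constraint that is tight on the ray is also tight at the point $g$:
\[
\begin{array}{l|l}
\text{case}&g\\\hline
s_2>0&(4,6;3,3,3,3)\\
s_2=0,\ \mu_2>\mu_3&(4,5;3,3,2,2)\\
s_2=0,\ \mu_2=\mu_3>\mu_4&(8,9;6,5,5,2)\\
s_2=0,\ \mu_2=\mu_3=\mu_4&(4,4;3,2,2,2)
\end{array}
\]
A nonzero point of the ray can then be moved slightly in both directions $\pm g$ within the cone. By extremality, $g$ generates the ray.

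The first point and its mirror are the schemes of \cite{MAN} in which each packet is stored by one user and by two users, respectively. The others are listed below. An entry $S^a$ under ``subfiles'' means $a$ packets of each file stored by the users in $S$. An entry $T^a$ under ``signals'' means $a$ XORs, each carrying one missing packet to every user in $T$. An omitted exponent is $1$.
\[
\begin{array}{c|l|l}
(\Phi,\rho)&\text{subfiles}&\text{signals}\\\hline
(4,5)&1,\,2,\,34^2&12,\,13,\,14,\,23,\,24\\
(5,4)&13,\,14,\,23,\,24,\,34&12^2,\,134,\,234\\
(8,9)&1^2,\,24^3,\,34^3&12^2,\,13^2,\,14^2,\,23^3\\
(9,8)&14^3,\,23^2,\,24^2,\,34^2&12^3,\,13^3,\,234^2\\
(4,4)&1,\,23,\,24,\,34&12,\,13,\,14,\,234
\end{array}
\]
A packet sent to $k$ in a signal $T$ must be stored by all of $T\setminus\{k\}$. This determines the assignment, apart from the following choices. In the first row, the two packets of $34$ reach user $1$ through the signals $13,14$, and user $2$ through $23,24$. In the third row, the signals $14$ carry to user $1$ one packet of each of $24$ and $34$. In the fourth row, the packets of $23$ reach user $1$ through one signal $12$ and one signal $13$. In the last row, the signals $12,13,14$ carry to user $1$ the subfiles $23,34,24$, respectively. All extreme rays are thus achievable.

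\section{Conclusion}
For suitable unequal cache sizes and five or more users, uncoded placement is suboptimal however large the library is, and the loss can grow linearly with the number of users. XORs of two pieces of the same file are enough to show this. With at most four users, linear placement is worth at most one file of memory per user.

We have not determined the largest multiplicative gain for large libraries. Theorem~\ref{t3} and the optimality statement of Theorem~\ref{t1} concern linear placement, and we leave their extension to nonlinear placement open.

\end{document}
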